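# Estimating equations without multiple roots for longitudinal data, and the price of a convex loss

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Convex loss functions are used in M-estimation largely to avoid multiple roots. We study what this choice costs when each subject has a fixed number $d$ of visits with unspecified dependence. A continuous estimating function of the residual vector gives at most one root for all full-rank designs exactly when it is strictly monotone, up to sign. In a partially linear model, we construct estimators that attain the smallest sandwich variance among all monotone estimating functions, and among all convex losses. The covariates are assumed independent of the errors and, apart from a smooth time trend, uncorrelated across visits. The errors need three moments and a limiting empirical distribution, but no density.

The two optima agree when $d=1$. For every $d\ge2$, there are error distributions under which a monotone equation is almost fully efficient while every convex loss has efficiency almost zero. In contrast, the cost in robustness is bounded. Every bounded monotone function is dominated in slope by the gradient of a convex function whose bound is at most $d$ times as large, and the factor $d$ is sharp.

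*Some key words:* Gross-error sensitivity; M-estimator; Monotone operator; Multiple roots; Regression spline; Score matching.

## 1. INTRODUCTION

A longitudinal study records a response several times on each subject, and the way these records depend on one another is seldom known. We consider $m$ subjects with $d$ visits each, where $d$ is fixed, and the model
$$y_i=X_i\beta_0+f_0(t_i)+e_i\qquad(i=1,\dots,m).\tag{1.1}$$
Here $y_i,e_i\in R^d$, the covariate matrix $X_i$ is $d\times p$, and the smooth function $f_0$ is applied to each of the visit times $t_i\in[0,1]^d$. The distribution of $e_i$ is not specified and may change with $i$.

He, Zhu & Fung (2002) fitted (1.1) by replacing $f_0$ with a spline and summing a convex loss over the individual residuals. They preferred this to the estimating equations of Liang & Zeger (1986) partly because it avoids multiple roots. Later work gained efficiency through a working covariance matrix (Wang, Carroll & Lin, 2005; He, Fung & Zhu, 2005; Young & Shah, 2024). Adaptive methods can reach the Fisher information bound (Bickel, 1982), but likelihood equations may have many roots; see Small, Wang & Yang (2000). Monotonicity has been used to control the roots in other models by Fygenson & Ritov (1994) and Juditsky & Nemirovski (2019).

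The work closest to ours is that of Feng, Kao, Xu & Samworth (2024). For independent, identically distributed scalar errors, they found the best convex loss and an estimator that attains its variance. Compton & Schramm (2026) discuss further developments for scalar errors. In one dimension every increasing function is the derivative of a convex function, so convexity asks for nothing beyond uniqueness of the root. With repeated measurements the two requirements differ. Our purpose is to find the best estimator under each and to compare them.

Write $U_i$ for the design matrix of subject $i$, including the spline basis, and $\theta$ for the corresponding parameter. We study equations of the form
$$\sum_i U_i^{T}\psi(y_i-U_i\theta)=0,\qquad\psi:R^d\to R^d.\tag{1.2}$$
A loss $\rho$ on $R^d$ corresponds to $\psi=\nabla\rho$, and working independence to a $\rho$ that is a sum over visits.

In §2 we identify the equations that are free of multiple roots and show how to learn one by convex programming. Section 3 shows that the resulting estimator is optimal in its class and permits valid large-sample inference. In §4 we show that insisting on a convex loss can cost an arbitrarily large factor in variance, whereas the worst-case factor in gross-error sensitivity is exactly $d$. The latter result rests on a domination theorem for monotone maps that needs no statistical assumptions. All proofs are in the Appendix.

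## 2. ESTIMATION PROCEDURE

A map $\psi$ is *monotone* if $\{\psi(a)-\psi(b)\}^T(a-b)\ge0$ for all $a,b$. It is *strictly monotone* if the inequality is strict for $a\ne b$. The following elementary fact determines the class over which we optimise.

**Proposition 1.** *Let $\psi$ be continuous. Equation (1.2) has at most one root for every dataset whose stacked design matrix has full column rank, whatever the dimension of $\theta$, if and only if $\psi$ or $-\psi$ is strictly monotone.*

For example, let $h$ be bounded and smooth with $h'>0$, and let $\psi(r)=W\{h(r_1),\dots,h(r_d)\}^T$ with $W$ positive definite. This is a common form of robust estimating equation. If $W_{jk}\ne0$ for some $j\ne k$, the symmetric part of $\nabla\psi$ is indefinite when $r_k=0$ and $h'(r_j)$ is small. Such an equation therefore has multiple roots for some data, unless the working correlation is diagonal.

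We use cubic splines with equally spaced knots, in a space of dimension $N\asymp m^{1/5}$. The matrix $U_i$ consists of $X_i$, the spline basis evaluated at $t_i$, and an intercept for each visit. Redundant nuisance columns may be dropped. Put $\kappa=\log m$. The tuning constants are chosen to keep the proofs short.

*Step 1.* Select $m_1=\lceil m^{2/5}\rceil$ subjects at random and fit the model to them by least squares, obtaining residual vectors $r_i$. Draw independent $Z_i\sim N(0,I_d)$ and put $z_i=r_i+Z_i/\kappa$.

*Step 2.* Minimise $\sum_i|v_i-\kappa Z_i|^2$ over $v_i\in R^d$, subject to
$$(v_i-v_j)^T(z_i-z_j)\ge|v_i-v_j|^2/\kappa\quad\text{for all }i,j.\tag{2.1}$$
If a convex loss is required, introduce real variables $c_i$ and impose instead
$$c_j\ge c_i+v_i^T(z_j-z_i)+|v_i-v_j|^2/(2\kappa)\quad\text{for all }i,j.\tag{2.2}$$
Both are finite convex programmes. They are shape-constrained forms of denoising score matching (Hyvärinen, 2005; Vincent, 2011).

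Condition (2.1) says that $z_i\mapsto z_i-2v_i/\kappa$ is nonexpansive. By Kirszbraun's theorem, $z_i\mapsto v_i$ extends to a map $\hat\phi$ satisfying (2.1) throughout $R^d$. Condition (2.2) is necessary and sufficient for an extension $\hat\phi$ that is the $\kappa$-Lipschitz gradient of a convex function (Taylor, Hendrickx & Glineur, 2017). In either case, choose the extension measurably from the quantities above and set
$$\hat\psi(r)=E_Z\,\hat\phi(r+Z/\kappa)+r/\kappa,\qquad Z\sim N(0,I_d).\tag{2.3}$$

*Step 3.* Solve (1.2) with $\psi=\hat\psi$, using the other $n=m-m_1$ subjects. Denote the slope estimate by $\hat\beta$ and the residuals by $\hat r_i$.

Since $\hat\psi$ is continuous and strongly monotone, a root always exists and its fitted values are unique. Let $X$ stack the $n$ covariate matrices, and let $\Pi_0$ be the projection on to the nuisance columns. Define
$$\hat K=\frac{X^T(I-\Pi_0)X}{nd},\qquad
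\hat V=\frac{n^{-1}\sum_i|\hat\psi(\hat r_i)|^2}{\{n^{-1}\sum_i\operatorname{div}\hat\psi(\hat r_i)\}^2}.$$
The slope $\hat\beta$ is unique whenever $\hat K$ is nonsingular, and we estimate its covariance matrix by $\hat V\hat K^{-1}/m$. Under (2.2), Step 3 minimises a convex loss.

## 3. ASYMPTOTIC THEORY

We make the following assumptions.

*Assumption 1.* The pairs $(t_i,X_i)$ are independent and identically distributed, and are independent of the error array. The $j$th row of $X_i$ is $\{g(t_{ij})+\eta_{ij}\}^T$, where the $\eta_{ij}$ are bounded and $E(\eta_{ij}\mid t_i)=0$. Moreover $E(\eta_{ij}\eta_{ik}^T)=K1_{\{j=k\}}$ for a positive definite $K$.

*Assumption 2.* The functions $f_0$ and $g$ have bounded second derivatives.

*Assumption 3.* The empirical distribution $P_m$ of $e_1,\dots,e_m$ converges weakly in probability to a fixed distribution $P$ that is not a point mass. Also $m^{-1}\sum_i|e_i|^3=O_p(1)$.

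The decomposition in Assumption 1 follows He, Zhu & Fung (2002). It excludes covariates that are constant within subjects. Assumption 3 allows arbitrary dependence within subjects. When the error distribution changes from subject to subject, $P$ is its limiting average.

Let $\mathcal M$ be the set of smooth monotone maps with bounded first derivative. Let $\mathcal C\subset\mathcal M$ consist of those that are gradients, and hence gradients of convex losses. If $e\sim P$ and $E\psi(e)=0$, the sandwich covariance for (1.2) reduces under Assumption 1 to $V(\psi)K^{-1}/m$, where
$$V(\psi)=\frac{E|\psi(e)|^2}{\{E\operatorname{div}\psi(e)\}^2}.$$
For any $P$ with finite second moment, define
$$J_P(\psi)=\int(2\operatorname{div}\psi-|\psi|^2)\,dP,\qquad
\mathcal I_M(P)=\sup_{\mathcal M}J_P,\qquad\mathcal I_C(P)=\sup_{\mathcal C}J_P.\tag{3.1}$$
Optimising over multiples of $\psi$ shows that $1/\mathcal I_M$ and $1/\mathcal I_C$ are the infima of $V$ over the two classes, with $1/\infty=0$. Centring is no restriction, since it increases $J_P$. Strict monotonicity is no restriction either, since a small multiple of $r$ can be added to $\psi(r)$.

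**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $\mathcal I_*=\mathcal I_M(P)$ if (2.1) is used, and $\mathcal I_*=\mathcal I_C(P)$ if (2.2) is used. Then $\hat K\to K$ in probability, and*
$$(m/\hat V)^{1/2}\hat K^{1/2}(\hat\beta-\beta_0)\to N(0,I_p)\ \text{ in distribution},\qquad \hat V\le1/\mathcal I_*+o_p(1).$$
*If the $e_i$ are independent with common distribution $P$, then $\hat V\to1/\mathcal I_*$ in probability.*

The class $\mathcal C$ contains generalised least squares with every positive definite working covariance matrix, as well as the working independence losses with bounded, smooth second derivative. Either version of $\hat\beta$ is therefore asymptotically at least as efficient as all of these.

The next result identifies the optimal functions and shows that nonsmooth choices, such as least absolute deviation, obey the same bounds. When $P$ has a weakly differentiable density $q$, write $s=-\nabla q/q$ and $\mathcal I(P)=E|s(e)|^2$ for its score and Fisher information.

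**Proposition 2.** *Let $P$ have finite second moment and density $q$.*

*(a) Suppose $\mathcal I(P)<\infty$. The closure of $\mathcal M$ in $L^2(P)$ consists of the square-integrable maps that are monotone on a set of probability one. The closure of $\mathcal C$ consists of those that are almost surely subgradients of a closed convex function. The projections $\psi_M$ and $\psi_C$ of $s$ on to these closures uniquely maximise $E(2\psi^Ts-|\psi|^2)$ over them. The maxima are $\mathcal I_M=E|\psi_M|^2$ and $\mathcal I_C=E|\psi_C|^2$.*

*(b) Suppose $q$ is lower semicontinuous. If $\psi\in L^2(P)$ is monotone on $R^d$, so that $\operatorname{div}\psi$ is a nonnegative measure, then $2\int q\,d(\operatorname{div}\psi)-E|\psi|^2\le\mathcal I_M(P)$. If $\psi$ is a subgradient of a convex function, the bound is $\mathcal I_C(P)$.*

For $d=1$, the projection in (a) is that of Feng et al. (2024). They allow heavier tails than Assumption 3 does, whereas Theorem 1 needs no density.

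## 4. THE PRICE OF A CONVEX LOSS

Proposition 2 gives $\mathcal I_C\le\mathcal I_M\le\mathcal I$. The first two quantities coincide when $d=1$, and all three coincide for log-concave densities with finite information. Because the score is itself a gradient, one might expect its best monotone approximation to be close to the gradient of a convex function. This fails as soon as there are two visits.

**Theorem 2.** *Let $d\ge2$.*

*(a) For every $\epsilon>0$ there is a compactly supported, continuously differentiable density with $\mathcal I(P)<\infty$ such that*
$$\mathcal I_M(P)\ge(1-\epsilon)\mathcal I(P),\qquad\mathcal I_C(P)\le\epsilon\,\mathcal I(P).$$

*(b) There is a lower semicontinuous density with finite third moment such that $\mathcal I_M(P)=\infty$ and $\mathcal I_C(P)<\infty$.*

For the distribution in (b), Theorem 1 shows that the estimator based on (2.1) satisfies $\hat\beta-\beta_0=o_p(m^{-1/2})$. Meanwhile $V$ is bounded away from zero over all convex losses. These distributions are constructed mixtures, and we do not suggest that they are typical.

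For robustness one prefers a bounded $\psi$, and then a comparison in the opposite direction is available. Write $\nabla^s\psi=\{\nabla\psi+(\nabla\psi)^T\}/2$, and let $\succeq$ denote the positive semidefinite order.

**Theorem 3.** *For every bounded monotone $\psi:R^d\to R^d$ there is a convex $\rho:R^d\to R$ such that*
$$\nabla^2\rho\succeq\nabla^s\psi\ \text{ as distributions},\qquad\|\nabla\rho\|_\infty\le d\,\|\psi\|_\infty,$$
*where $\|\cdot\|_\infty$ is the supremum of the Euclidean norm. If $\psi$ is odd, $\rho$ can be taken to be even.*

The function $\rho$ depends only on $\psi$, so one convex loss serves for all error distributions and all designs. Theorem 3 is a counterpart to the decomposition of Asplund (1970), which removes a subgradient from a monotone map and leaves a monotone remainder. Here a monotone map is added to $\psi$ so as to produce a subgradient.

Suppose $P$ is symmetric about zero and $\psi$ is odd, so that $E\psi(e)=0$. Apart from a factor involving only the covariates, the gross-error sensitivity (Hampel et al., 1986) of the slope estimator is
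$$\gamma(\psi;P)=\|\psi\|_\infty\big/E\operatorname{div}\psi(e).$$
For any $P$, let $\gamma_M(P)$ and $\gamma_C(P)$ be the infima of this ratio over the bounded members of $\mathcal M$ and $\mathcal C$ with positive denominator. For symmetric $P$, symmetrisation shows that odd functions suffice.

**Theorem 4.** *For every $P$ on $R^d$,*
$$\gamma_M(P)\le\gamma_C(P)\le d\,\gamma_M(P).$$
*For each $d$, the constant $d$ cannot be lowered, even among symmetric distributions with smooth, compactly supported densities.*

Since $\mathcal I_C\ge\gamma_C^{-2}$, it follows that every bounded $\psi\in\mathcal M$ with $0<V(\psi)<\infty$ satisfies
$$\inf_{\mathcal C}V\le d^2\,\frac{\|\psi\|_\infty^2}{E|\psi(e)|^2}\,V(\psi).$$
Thus, for fixed $d$, the gains in Theorem 2 require estimating functions whose largest values far exceed their root mean square.

Theorem 3 also restricts where a nonsmooth monotone estimating function can jump.

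**Corollary 1.** *The discontinuity points of a bounded monotone map on $R^d$ are all nondifferentiability points of a single convex function. They can therefore be covered by countably many hypersurfaces, each of which is the graph of a difference of convex functions.*

The second assertion follows from the first by the corresponding covering theorem for convex functions (Zajíček, 1979). For monotone maps, a covering by Lipschitz graphs is due to Zajíček (1978).

## APPENDIX

### *Proofs*

*Proof of Proposition 1.* Two distinct roots give residuals with $\sum_i\{\psi(r_i)-\psi(r_i')\}^T(r_i-r_i')=0$, where $r_i\ne r_i'$ for some $i$. This is impossible if $\psi$ or $-\psi$ is strictly monotone.

Conversely, suppose $\{\psi(a)-\psi(b)\}^T(a-b)=0$ with $a\ne b$. Take two subjects with $(U_1,y_1)=(a-b,a)$ and $(U_2,y_2)=(b-a,b)$. Both $\theta=0$ and $\theta=1$ are roots. Uniqueness therefore implies that this inner product never vanishes for $a\ne b$. It then has constant sign, by connectedness when $d\ge2$, and by symmetry in $(a,b)$ when $d=1$. □

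*Proof of Proposition 2.* We use the following standard facts (Rockafellar & Wets, 1998, Ch. 12; Bauschke & Combettes, 2017, Ch. 23). A monotone map on a subset of $R^d$ extends to a maximal monotone operator $T$, which is single-valued at almost every point of its domain. Its Yosida approximations $T_\lambda$ are monotone and Lipschitz on $R^d$, and are gradients when $T$ is a subdifferential. On the domain of $T$ they converge, as $\lambda\to0$, to the element of $T(r)$ of least norm, and never exceed that element in norm.

Mollifying $T_\lambda$ and using dominated convergence shows that the maps described in (a) belong to the stated closures. Conversely, monotonicity and cyclic monotonicity pass to almost sure limits on a set of probability one. A cyclically monotone set lies in the subdifferential of a closed convex function. Integration by parts gives $J_P(\psi)=E|s|^2-E|\psi-s|^2$ on $\mathcal M$. Part (a) now follows by projection on to a closed convex cone.

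In (b), the same approximations converge in $L^2(P)$ and locally in $L^1$. Their divergences therefore converge vaguely. Integration of a nonnegative lower semicontinuous function is lower semicontinuous under vague convergence, which gives the result. □

**Lemma 1.** *Let $\Pi$ be the projection on to the columns of a matrix formed by stacking $n$ independent, identically distributed $d\times k$ blocks. If $v=(v_1,\dots,v_n)$ is nonrandom, with $v_i\in R^d$ and $\sum_iv_i=0$, then $E|\Pi v|^2\le k|v|^2/(n-1)$.*

*Proof.* The matrix $E\Pi$ is positive semidefinite and invariant under permutations of subjects. On the subspace $\sum_iv_i=0$ it therefore acts as $v_i\mapsto Bv_i$, for a positive semidefinite $d\times d$ matrix $B$. Its trace on that subspace is $(n-1)\operatorname{tr}B\le k$. □

*Proof of Theorem 1.* By conditioning and a subsequence argument, we may treat the errors as nonrandom, with bounded empirical third moments and $P_m\to P$ weakly. The visit intercepts let us centre $P_m$, and hence $P$, at zero. This does not change (3.1).

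Write $O^*$ for $O_p$ up to a power of $\kappa$. Call a quantity *negligible* if it is $O_p(m^{-a})$ for some $a>0$. Assumption 2 gives splines $f_N$ and $g_N$ within $O(m^{-2/5})$ of $f_0$ and $g$, uniformly (Schumaker, 1981).

We first study the learned function. Apply Lemma 1 to the training errors, centred at their mean, which is $O_p(m_1^{-1/2})$. This gives
$$m_1^{-1}\sum_i|r_i-e_i|^2=O_p(N/m_1+m^{-4/5}).$$
Let $\hat Q$ be the empirical distribution of the $(r_i,Z_i)$. Let $P'$ be that of the other $n$ errors, and put $Q'=P'\otimes N(0,I_d)$.

We claim that the quadratic Wasserstein distance $W_2(\hat Q,Q')$ is negligible. Since $m_1^2/m\to0$, sampling with and without replacement differ by $o(1)$ in total variation. For $k$ independent draws from a law with bounded third moment, the expected squared $W_2$ distance between the law and its empirical version is at most $Ck^{-a}$. Here $a>0$ depends only on the dimension, and $C$ only on the dimension and the moment bound (Fournier & Guillin, 2015, Theorem 1). Finally, Hölder's inequality gives $W_2^2(P_m,P')=O\{(m_1/m)^{1/3}\}$. The triangle inequality proves the claim.

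Among all maps satisfying the chosen constraint, $\hat\phi$ maximises $L_{\hat Q}$, where
$$L_Q(\phi)=\int\{2\kappa z^T\phi(r+z/\kappa)-|\phi(r+z/\kappa)|^2\}\,dQ(r,z).$$
Since zero is feasible, $\sum|v_i|^2\le\kappa^2\sum|Z_i|^2$. As $\hat\phi$ is $\kappa$-Lipschitz, it follows that $|\hat\phi(0)|=O_p(\kappa)$. The integrand thus has local Lipschitz constant $O^*(1)(1+|r|+|z|)$, so $L_{\hat Q}(\hat\phi)-L_{Q'}(\hat\phi)$ is negligible. The same holds for any fixed Lipschitz map.

Fix $0<b<\mathcal I_*$, which is possible because $\psi(r)=r$ shows that $\mathcal I_*>0$. Choose $\phi_0$ in the relevant class with $J_P(\phi_0)>b$. Adding a small multiple of $r$ makes it strongly monotone, and it is then feasible for all large $m$. Put $\bar\phi(r)=E_Z\hat\phi(r+Z/\kappa)$. Gaussian integration by parts and Jensen's inequality give
$$J_{P'}(\bar\phi)\ge L_{Q'}(\hat\phi)\ge L_{Q'}(\phi_0)-o_p(1)=J_P(\phi_0)-o_p(1).\tag{A.1}$$
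With probability tending to one, therefore, $\int\operatorname{div}\bar\phi\,dP'\ge b/2$, and the ratio $V(\bar\phi)$ computed under $P'$ is at most $1/b$. Adding $r/\kappa$ increases the divergence and changes the $L^2(P')$ norm by $O(1/\kappa)$. Hence the corresponding ratio for $\hat\psi$ is at most $1/b+o_p(1)$.

From (2.3),
$$\nabla^s\hat\psi\succeq I/\kappa,\qquad\|\nabla\hat\psi\|_\infty=O(\kappa),\qquad\|\nabla^2\hat\psi\|_\infty=O(\kappa^2).\tag{A.2}$$
There is thus a unique $\mu$ such that $\varepsilon_i=e_i-\mu$ satisfies $\sum_i\hat\psi(\varepsilon_i)=0$. From here on, sums run over the $n$ remaining subjects.

Both constraints in Step 2 permit adding a constant vector to all the $v_i$. Therefore $\sum v_i=\kappa\sum Z_i$ over the training sample. Comparison of $\hat Q$ with $Q'$ shows that $\int\hat\psi\,dP'$ is negligible, and so is $|\mu|\le\kappa|\int\hat\psi\,dP'|$. Define
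$$A=n^{-1}\sum|\hat\psi(\varepsilon_i)|^2,\qquad D=n^{-1}\sum\operatorname{div}\hat\psi(\varepsilon_i).$$
Since $b$ was arbitrary, (A.1) and (A.2) give
$$A/D^2\le1/\mathcal I_*+o_p(1).\tag{A.3}$$
Strong monotonicity and the nondegeneracy of $P$ also give $D\ge d/\kappa$ and $A\ge c/\kappa^2$, for some $c>0$.

We next expand the root, conditionally on Steps 1 and 2. Write $\psi=\hat\psi$, and omit subscripts for stacked quantities. Let $\Lambda_i$ have rows $\eta_{ij}^T$, let $G_i$ have rows $(g-g_N)(t_{ij})^T$, and put $R_i=(f_0-f_N)(t_i)$. Then
$$\hat r=\varepsilon+R-\Delta,\qquad\Delta=(\Lambda+G)h+u,$$
where $h=\hat\beta-\beta_0$ and $u$ is in the range of $\Pi_0$. Both $|R|$ and $|G|$ are $O(m^{1/10})$.

Let $\Pi$ project on to all the design columns, so that $\Pi\psi(\hat r)=0$. Strong monotonicity gives $|\Delta|\le\kappa|\Pi\psi(\varepsilon+R)|$. Lemma 1 and (A.2) then give $|\Delta|=O^*(m^{1/10})$.

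For nonrandom $d\times d$ matrices $W_i$, conditioning on the visit times gives
$$E|\Pi_0(W_i^T\Lambda_i)_i|^2\le CN\max_i|W_i|^2.\tag{A.4}$$
Taking $W_i=I$ shows that $\hat K\to K$. Since $nd\,h^T\hat Kh\le|\Delta|^2$, we obtain $|h|=O^*(m^{-2/5})$ and $|u|=O^*(m^{1/10})$.

The root satisfies $\sum(\Lambda_i+G_i)^T\psi(\hat r_i)=0$. The sum $\sum G_i^T\psi(\varepsilon_i)$ has mean zero, because the $G_i$ are identically distributed and $\sum\psi(\varepsilon_i)=0$. It is therefore $O^*(m^{1/10})$, and Cauchy–Schwarz gives $\sum G_i^T\psi(\hat r_i)=O^*(m^{1/5})$. With $W_i=\nabla\psi(\varepsilon_i)$, Taylor expansion of the other part yields
$$\sum\Lambda_i^T\psi(\varepsilon_i)+\sum\Lambda_i^TW_i(R_i-G_ih-u_i-\Lambda_ih)=O^*(m^{1/5}).$$
The sums $\sum\Lambda_i^TW_iR_i$ and $\sum\Lambda_i^TW_iG_i$ have mean zero and are $O^*(m^{1/10})$. By (A.4), the term containing $u$ is $O^*(m^{1/5})$. Finally, $\sum\Lambda_i^TW_i\Lambda_i=nDK+O^*(m^{1/2})$. Thus
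$$nDKh=\sum\Lambda_i^T\psi(\varepsilon_i)+O^*(m^{1/5}).$$

The summands are independent and centred, with total covariance $nAK$. Their third-moment Lyapunov ratio is $O^*(m^{-1/2})$. Hence $(nD^2/A)^{1/2}K^{1/2}h\to N(0,I_p)$. Since $n^{-1}|\hat r-\varepsilon|^2$ is negligible, (A.2) and the lower bounds on $A$ and $D$ give $\hat V/(A/D^2)\to1$. Together with (A.3), this proves the first assertions.

If the errors are independent draws from $P$, then $W_2(P',P)$ is also negligible. Consequently $A/D^2$ differs negligibly from the ratio $V$ of $\hat\psi(\cdot-\mu)$ under $P$. That ratio is at least $1/\mathcal I_*$, which proves the last assertion. □

*Proof of Theorem 2(a).* First let $d=2$, with coordinates $(x,z)$. Take the density $\chi(w)\propto w^a(1-w)^2$ on $[0,1]$, where $1<a<2$, and let $\iota$ be its Fisher information. The function $\chi'/\chi$ is decreasing. As $a\downarrow1$, the contribution of its positive part to $\iota$ diverges, while that of its negative part stays bounded.

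Put $G=\min\{B,(\chi'/\chi)_+\}$, extended by $B$ to the left of 0 and by 0 to the right of 1. Choose $a$ close to 1, then $B$ large, then $R\ge4$ large, so that
$$\Big(\int G\chi'\Big)^2>(1-\epsilon/2)\,\iota\,\alpha,\qquad\alpha=\int\Big(G+\frac B{R-1}\Big)^2\chi.\tag{A.5}$$

Let $\xi,\xi',W$ be independent, where $W\sim\chi$, and $\xi,\xi'$ have density proportional to $(1-x^2)^2$ on $[-1,1]$. For an integer $L$ and $0<\sigma<1$, let $P$ give mass $R^{-2k}$ to the law of the *ridge*
$$\big(\xi,\ R^{-k}(1+\sigma W)\big)\qquad(k=1,\dots,L).$$
Divide the remaining mass equally among the laws of
$$b_0=(\xi,\ 2+\xi'),\qquad b_\pm=\big(\pm(3+\xi),\ \zeta\big),\qquad\zeta=-R^{-L}(1+\xi')/2.$$
Each of these three components has mass at least $1/4$. All the supports are disjoint, so, as $\sigma\to0$,
$$\mathcal I(P)=L\iota/\sigma^2+O(1).\tag{A.6}$$

Define the nonincreasing function $F(z)=\sum_{k=1}^LR^kG\{(R^kz-1)/\sigma\}$. Put $\psi=(0,-F(z))$ on the ridges and on the support of $b_0$, where it vanishes. Put $\psi=(\pm6B,0)$ on the supports of $b_\pm$.

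To check monotonicity, only pairs consisting of a point $(x,z)$ on ridge $k$ and a point $(x',z')$ in the support of $b_\pm$ need attention. For these, $F(z)\le2BR^k$, $0\le z-z'\le3R^{-k}$ and $|x'|-|x|\ge1$. The required inner product is at least $6B-F(z)(z-z')\ge0$.

On ridge $k$ we have $F=R^kG(W)+B\sum_{l<k}R^l$. Consequently
$$E\psi^Ts=\frac L\sigma\int G\chi',\qquad E|\psi|^2\le L\alpha+36B^2.$$
By Proposition 2, (A.5) and (A.6),
$$\mathcal I_M(P)\ge(E\psi^Ts)^2/E|\psi|^2\ge(1-\epsilon)\mathcal I(P)\tag{A.7}$$
when $L$ is large and then $\sigma$ is small.

Now let $\nabla\rho\in\mathcal C$. The combined subdensity of $z$ from the ridges is at most $\|\chi\|_\infty z/\sigma$ on $[0,1]$. Their contribution to $E\rho_{zz}$ is therefore at most
$$\sigma^{-1}\|\chi\|_\infty\,E\int_0^1z\,\rho_{zz}(\xi,z)\,dz.$$
With $T=2+\xi'$, convexity gives
$$\int_0^1z\rho_{zz}(\xi,z)\,dz\le\int_\zeta^T(z-\zeta)\rho_{zz}(\xi,z)\,dz=(T-\zeta)\rho_z(b_0)+\rho(\xi,\zeta)-\rho(b_0).$$
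The point $(\xi,\zeta)$ lies between $b_-$ and $b_+$, and $|b_\pm-b_0|\le7$. Thus
$$\rho(\xi,\zeta)-\rho(b_0)\le\max_\pm\{\rho(b_\pm)-\rho(b_0)\}\le7\max_\pm|\nabla\rho(b_\pm)|.$$
Since $T-\zeta\le4$ and each of the three components has mass at least $1/4$, the expected integral is at most $28\|\nabla\rho\|_{L^2(P)}$.

The rest of $E\Delta\rho$ equals $E(\nabla\rho^Ts')$, where $s'$ is the score with its $z$-component deleted on the ridges. The $L^2(P)$ norm of $s'$ does not depend on $\sigma$. Hence
$$\mathcal I_C(P)^{1/2}\le28\|\chi\|_\infty/\sigma+O(1).$$
By (A.6), taking $L$ large and then $\sigma$ small gives $\mathcal I_C\le\epsilon\mathcal I$.

For $d>2$, append independent coordinates distributed as $\xi$, and append zeros to $\psi$. The same argument applies, with the convexity calculation performed conditionally on the new coordinates. □

*Proof of Theorem 2(b).* Extend (3.1) to finite measures. Both suprema are positively homogeneous and countably subadditive in the measure. Translations and dilations multiply $\mathcal I$, $\mathcal I_M$ and $\mathcal I_C$ by a common factor.

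Start with a measure $\nu_0$ having a continuous, compactly supported density and finite Fisher information. Given $\nu_{j-1}$, take a distribution $P_j$ from (a) with $\epsilon=4^{-j}$. Translate and dilate it so that the support of its component $b_0$ contains that of $\nu_{j-1}$. Put
$$w_j=2^j/\mathcal I(P_j),\qquad\nu_j=\nu_{j-1}+w_jP_j.$$
Then $w_j\mathcal I_C(P_j)\le2^{-j}$. The monotone map in (A.7) vanishes on the support of $\nu_{j-1}$. Proposition 2 therefore gives $\mathcal I_M(\nu_j)\ge\frac34\,2^j$. Choose $\psi_j\in\mathcal M$ with $J_{\nu_j}(\psi_j)\ge2^{j-1}$.

At stage $j$, decreasing $\sigma$ makes $w_j$ arbitrarily small while keeping $P_j$ in a fixed compact set. We can thus arrange that
$$w_j\int\Big(1+|r|^3+\sum_{l<j}|\psi_l(r)|^2\Big)dP_j(r)\le2^{-j}.$$
The limit $\nu$ has finite mass, a finite third moment and a lower semicontinuous density. It satisfies $\mathcal I_C(\nu)\le\mathcal I_C(\nu_0)+1$. Since $\operatorname{div}\psi_j\ge0$, it also satisfies $J_\nu(\psi_j)\ge2^{j-1}-1$ for every $j$. Normalising $\nu$ completes the proof. □

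The next proof uses Perron's method; see Ishii (1987). The integration over slopes resembles the proof of the isoperimetric inequality in Cabré (2008), and the trace in (A.9) is the real analogue of that in the $J$-equation of Donaldson (1999).

*Proof of Theorem 3.* First suppose that $\psi$ is smooth and $S=\nabla^s\psi\succeq\epsilon I$ on a closed ball $\Omega$ of radius $T$ about zero. Put $M=\sup_\Omega|\psi|$. For small $\delta>0$, let $\mathcal S$ be the set of nonnegative, 1-Lipschitz functions $f$ on $\Omega$ such that, along every line segment,
$$\frac{d^2}{dt^2}f(x+tv)\ge\delta f(x+tv)\,v^TS(x+tv)v\tag{A.8}$$
in the sense of distributions.

This condition is local. By the one-dimensional maximum principle, it is equivalent to the requirement that, on every segment, $f$ lie below the solution of the corresponding equality with the same endpoint values. It is therefore preserved by taking maxima, and by taking bounded suprema of 1-Lipschitz functions.

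Integrating (A.8) along a diameter gives $2T\delta\epsilon\min f\le2$, so $\mathcal S$ is uniformly bounded. For small $\delta$ it contains $(1+|x|^2)/(2T)$. Its pointwise supremum, from now on denoted by $f$, thus belongs to $\mathcal S$, is positive, and is strongly convex.

Define $u(\omega)=\max_{x\in\Omega}\{\omega^Tx-f(x)\}$. By strong convexity the maximiser $x(\omega)=\nabla u(\omega)$ is Lipschitz. At almost every $\omega$ it has a symmetric, positive semidefinite derivative $H(\omega)$. We claim that, at every such point with $|\omega|<1$,
$$\delta f\{x(\omega)\}\operatorname{tr}[S\{x(\omega)\}H(\omega)]\ge1.\tag{A.9}$$

Suppose not, and write $x=x(\omega)$ and $B=\delta f(x)S(x)$. Then $\operatorname{tr}(BH)<1$, so $H\prec B^{-1}$. Choose $W$ with $H\prec W\prec B^{-1}$. For small $h$,
$$u(\omega+h)\le u(\omega)+x^Th+\tfrac12h^TWh.$$
Use $f(y)\ge(\omega+h)^Ty-u(\omega+h)$ with $h=W^{-1}(y-x)$. For $y\in\Omega$ near $x$ this gives
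$$f(y)\ge f(x)+\omega^T(y-x)+\tfrac12(y-x)^TW^{-1}(y-x).$$
Choose $Q$ with $B\prec Q\prec W^{-1}$, and let
$$\ell(y)=f(x)+\eta+\omega^T(y-x)+\tfrac12(y-x)^TQ(y-x).$$

Take $r>0$ small and then $\eta>0$ small. On $\Omega\cap\{|y-x|\le r\}$, the function $\ell$ is positive, is 1-Lipschitz, and satisfies (A.8). It is smaller than $f$ where $r/2\le|y-x|\le r$. Replacing $f$ by $\max(f,\ell)$ on this neighbourhood gives a member of $\mathcal S$ that exceeds $f$ at $x$. This contradiction, which applies also when $x\in\partial\Omega$, proves (A.9).

The Lipschitz vector field $\omega\mapsto\psi\{x(\omega)\}$ has norm at most $M$. Because $H$ is symmetric, its divergence is $\operatorname{tr}(SH)$ almost everywhere. By (A.9), this is at least $1/(\delta\max f)$ on the unit ball. The surface area of that ball is $d$ times its volume, so the divergence theorem gives
$$1/(\delta\max f)\le dM.$$
As $f$ is 1-Lipschitz, $\delta f\ge1/(dM)-2\delta T$ throughout $\Omega$. Let $\delta\to0$ and take a uniformly convergent subsequence of $dM\{f-f(0)\}$. By (A.8), the limit is $dM$-Lipschitz and its Hessian dominates $S$ on the interior of $\Omega$.

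For a general bounded monotone $\psi$, apply this result to $\psi_\epsilon(x)+\epsilon x$ with $T=\epsilon^{-1/2}$, where $\psi_\epsilon$ is a mollification at scale $\epsilon$. Here $M\le\|\psi\|_\infty+\epsilon^{1/2}$. A locally uniform subsequential limit as $\epsilon\to0$ is the required $\rho$. If $\psi$ is odd, replace $\rho(x)$ by $\{\rho(x)+\rho(-x)\}/2$. □

*Proof of Theorem 4.* The first inequality is immediate. For the second, take a bounded $\psi\in\mathcal M$ and mollify the function $\rho$ of Theorem 3. Then $\nabla\rho_\epsilon\in\mathcal C$, $\|\nabla\rho_\epsilon\|_\infty\le d\|\psi\|_\infty$ and $E\Delta\rho_\epsilon\ge E\operatorname{div}\psi_\epsilon\to E\operatorname{div}\psi$.

For sharpness, let $d\ge2$, let $\Omega$ be the open unit ball, and fix a small $\epsilon>0$. We use two perturbations by rapid oscillation. The first follows the pattern of convex integration; compare De Lellis & Székelyhidi (2009).

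Each perturbation uses finitely many small disjoint cubes that nearly fill $\Omega$, with a smooth cutoff $0\le\zeta\le1$ supported in each cube. Cubes are taken in pairs $\pm Q$, and scalar functions defined on $Q$ are extended evenly to $-Q$. The cubes and cutoffs are fixed before the frequency $k$ tends to infinity.

Let $\mathcal F$ be the set of smooth, odd, divergence-free fields $\phi$, compactly supported in $\Omega$, for which $\|\phi\|_\infty<\epsilon$ and $S=I+\nabla^s\phi\succ0$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $S$ sum to $d$. Hence
$$s^*=\sup_{\mathcal F}\int_\Omega\operatorname{tr}(S^2)\le d^2|\Omega|.$$

Given $\phi\in\mathcal F$, let $v_1,v_2$ be the leading orthonormal eigenvectors of $S$ at the centre of a cube. Put $b=(v_1+v_2)/\sqrt2$ and $a=(v_1-v_2)/\sqrt2$. On that cube add to $\phi$ the field
$$(ab^T-ba^T)\nabla\{-\lambda_2k^{-2}\zeta(x)\cos(kb^Tx)\},$$
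with $\lambda_2$ evaluated at the centre. This field is divergence-free and is $O(k^{-1})$. It changes $S$ by
$$\tfrac12\lambda_2\zeta\cos(kb^Tx)(v_1v_1^T-v_2v_2^T)+O(k^{-1}).$$
For small cubes and large $k$, the perturbed field remains in $\mathcal F$. As $k\to\infty$, the integral of $\operatorname{tr}(S^2)$ over the cube increases by $\frac14\lambda_2^2\int\zeta^2$. Refining the cubes and cutoffs gives
$$s^*\ge\int_\Omega\operatorname{tr}(S^2)+\tfrac14\int_\Omega\lambda_2^2.$$
Along a maximising sequence, therefore, $\lambda_2\to0$ in $L^2$. Since $\lambda_1\ge d-(d-1)\lambda_2$, we can fix $\phi\in\mathcal F$ with
$$\int_\Omega\lambda_1^2>(d^2-\epsilon)|\Omega|.\tag{A.10}$$

For the second perturbation, choose $c>0$ with $S\succeq cI$, and fix $0<\tau<1$. Take smooth 1-periodic functions $h_1\ge0$ and $0\le h_2\le1$ such that $h_1$ has mean 1, $h_2=1$ on the support of $h_1$, and $h_2$ has mean $\eta<c/(2d)$. Let $H_1,H_2$ be periodic, with $H_1''=h_1-1$ and $H_2''=h_2-\eta$.

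Take new cubes. On each, let $\lambda$ and $v$ be the leading eigenvalue and unit eigenvector of $S$ at the centre, and put
$$\theta_l=\tau\lambda k^{-2}\zeta H_l(kv^Tx)\quad(l=1,2),\qquad w=\tau\lambda\zeta h_2(kv^Tx).$$
Set these functions to zero off the cubes. Let $\psi_0\in\mathcal M$ be radial, equal to $x$ on $\Omega$, and bounded by $1+\epsilon$. Define
$$\psi=\psi_0+\phi+\nabla\theta_1,\qquad B=S+(\Delta\theta_2)I-\nabla^2\theta_2.$$
On each cube, up to $O(k^{-1})$,
$$\nabla^s\psi=S+\tau\lambda\zeta(h_1-1)vv^T,\qquad B=S+\tau\lambda\zeta(h_2-\eta)(I-vv^T).$$

For small cubes and large $k$, it follows that $\nabla^s\psi\succeq\tau\lambda\zeta h_1vv^T$ and $B\succeq wI$. Indeed, when $S$ is replaced by its value at the centre, both inequalities have a margin of at least $\min(1-\tau,c/2)$. Thus $\psi\in\mathcal M$, and $\|\psi\|_\infty\le1+2\epsilon$. Since $h_1h_2=h_1$,
$$\liminf_{k\to\infty}\int w\operatorname{div}\psi\ge\tau^2\sum_Q\lambda^2\int_Q\zeta^2.$$
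By (A.10), suitable choices of $\tau$, the cubes, the cutoffs and $k$ give $\int w\operatorname{div}\psi\ge(d^2-\epsilon)|\Omega|$.

On the other hand, $B-I$ has compact support in $\Omega$, and
$$\sum_{j,l}\partial_j\partial_lB_{jl}=\Delta\operatorname{div}\phi=0.$$
Every smooth convex $\rho$ therefore satisfies
$$\int w\Delta\rho\le\int_\Omega\operatorname{tr}(B\nabla^2\rho)=\int_\Omega\Delta\rho\le d\,|\Omega|\,\|\nabla\rho\|_\infty.$$
For the symmetric distribution with density proportional to $w$, we conclude that
$$\frac{\gamma_C(P)}{\gamma_M(P)}\ge\frac{d^2-\epsilon}{d(1+2\epsilon)}.$$
Let $\epsilon\to0$. □

*Proof of Corollary 1.* Let $\rho$ be as in Theorem 3. Mollifications of $\nabla\rho-\psi$ are monotone, so this difference is monotone on a set $\mathcal E$ of full Lebesgue measure. Suppose $\psi$ is discontinuous at $x$. Then the closure of its graph contains $(x,a)$ and $(x,b)$ for some $a\ne b$. Whenever $t>0$ and $x\pm tv\in\mathcal E$,
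$$\{\nabla\rho(x+tv)-\nabla\rho(x-tv)\}^Tv\ge\{\psi(x+tv)-\psi(x-tv)\}^Tv\ge(a-b)^Tv.$$
Let $t\to0$ and $v\to a-b$ through such points. If $\rho$ were differentiable at $x$, the left-hand side would tend to zero, a contradiction. □

## REFERENCES

Asplund, E. (1970). A monotone convergence theorem for sequences of nonlinear mappings. *Proc. Symp. Pure Math.* **18**, 1–9.

Bauschke, H. H. & Combettes, P. L. (2017). *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10**, 647–71.

Cabré, X. (2008). Elliptic PDE's in probability and geometry: symmetry and regularity of solutions. *Discrete Contin. Dyn. Syst.* **20**, 425–57.

Compton, S. & Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

De Lellis, C. & Székelyhidi, L. (2009). The Euler equations as a differential inclusion. *Ann. Math.* **170**, 1417–36.

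Donaldson, S. K. (1999). Moment maps and diffeomorphisms. *Asian J. Math.* **3**, 1–16.

Feng, O. Y., Kao, Y.-C., Xu, M. & Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Fournier, N. & Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Relat. Fields* **162**, 707–38.

Fygenson, M. & Ritov, Y. (1994). Monotone estimating equations for censored data. *Ann. Statist.* **22**, 732–46.

Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J. & Stahel, W. A. (1986). *Robust Statistics: The Approach Based on Influence Functions*. Wiley.

He, X., Fung, W. K. & Zhu, Z. Y. (2005). Robust estimation in generalized partial linear models for clustered data. *J. Am. Statist. Assoc.* **100**, 1176–84.

He, X., Zhu, Z. Y. & Fung, W. K. (2002). Estimation in a semiparametric model for longitudinal data with unspecified dependence structure. *Biometrika* **89**, 579–90.

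Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* **6**, 695–709.

Ishii, H. (1987). Perron's method for Hamilton–Jacobi equations. *Duke Math. J.* **55**, 369–84.

Juditsky, A. & Nemirovski, A. (2019). Signal recovery by stochastic optimization. *Autom. Remote Control* **80**, 1878–93.

Liang, K.-Y. & Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* **73**, 13–22.

Rockafellar, R. T. & Wets, R. J.-B. (1998). *Variational Analysis*. Springer.

Schumaker, L. L. (1981). *Spline Functions: Basic Theory*. Wiley.

Small, C. G., Wang, J. & Yang, Z. (2000). Eliminating multiple root problems in estimation. *Statist. Sci.* **15**, 313–41.

Taylor, A. B., Hendrickx, J. M. & Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* **161**, 307–45.

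Vincent, P. (2011). A connection between score matching and denoising autoencoders. *Neural Comput.* **23**, 1661–74.

Wang, N., Carroll, R. J. & Lin, X. (2005). Efficient semiparametric marginal estimation for longitudinal/clustered data. *J. Am. Statist. Assoc.* **100**, 147–57.

Young, E. H. & Shah, R. D. (2024). Sandwich boosting for accurate estimation in partially linear models for grouped data. *J. R. Statist. Soc.* B **86**, 1286–311.

Zajíček, L. (1978). On the points of multiplicity of monotone operators. *Comment. Math. Univ. Carolin.* **19**, 179–89.

Zajíček, L. (1979). On the differentiation of convex functions in finite and infinite dimensional spaces. *Czech. Math. J.* **29**, 340–8.
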